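# Selective Sharing: The Limits of Communication Rules for Cooperative UCB Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Madhushani and Leonard (2020) reduced the communication cost of a group of UCB agents to $O(\log T)$ by changing only which rewards are shared. We determine how far this approach can go for Gaussian rewards. Their explore-based rule is optimal among rules that commit to sharing a reward before seeing it, but rules that look first can do much better. We prove a lower bound on the trade-off between regret and communication for all truthful rules, and we match it, constants included, as the group grows. For an option with a small standardized gap $\delta$, the number of messages falls from order $\delta^{-2}\log T$ to order $\log T/\log(1/\delta)$. In a large group the regret simultaneously falls to the Lai–Robbins bound, less than half the regret of full communication.

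## 1 Introduction

An organization in a data-sharing network controls what it reports, but rarely how its partners use the reports. This suggests fixing the learning algorithm and designing only the communication. Madhushani and Leonard (2020) take this approach to the multi-armed bandit problem. Their agents average the rewards they see, sample by an upper confidence bound (UCB) rule, and broadcast only after a non-greedy choice. They prove that this costs $O(\log T)$ messages, and their simulations show regret comparable to that of full communication.

We ask which pairs of regret and communication cost these same agents can reach under any communication rule. Every message must still report a reward that its sender really obtained.

The answer depends on selection. A few unusually low rewards depress a UCB index as much as many typical ones, so a sender that has established that an option is poor can stop its neighbors cheaply. However, finding low rewards takes samples, and suppressing the optimal option by mistake is expensive. We show that in a large group these are the only two obstacles.

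**Key Contributions**

- We show that explore-based communication is optimal on the complete graph among rules that do not look at a reward before sharing it (Lemma 1).
- We prove a lower bound for all rules, graphs and group sizes (Theorem 1). It implies that any improvement in the leading regret constant over no communication requires $\Omega(\log T)$ messages.
- We match the entire trade-off curve as the number of agents grows (Theorem 2).
- For every group size, we match the regret of full communication with order $\log T/\log(1/\delta)$ messages, each reporting only a current reward. This order is optimal (Theorem 3 and Corollary 1).

**Related Work** The closest work is Madhushani and Leonard (2020) and its extension (2021), whose communication bound grows like $\delta^{-2}\log T$. Kolla et al. (2018) analyze UCB on networks under full communication. Liu et al. (2015) study communication schedules and observe that extra communication can increase regret. Y. Wang et al. (2020), P.-A. Wang et al. (2020) and Yang et al. (2023) obtain costs independent of $T$ by redesigning the sampling rule. Theorem 1 shows that such a redesign is necessary.

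Selecting genuine observations to influence a receiver is a known idea in economics (Di Tillio et al., 2021; Haghtalab et al., 2024), and censoring to save transmissions is known in detection theory (Rago et al., 1996). In bandits, Immorlica et al. (2020) disclose subhistories chosen independently of the rewards, and Jun et al. (2018) steer UCB by altering rewards. Our leader rule uses the division into one explorer and many free riders found in Kolla et al. (2018) and Jung et al. (2020). To our knowledge, the trade-off below has not been determined before.

## 2 Methodology

### 2.1 Problem Formulation

There are $K\ge2$ agents on a graph $G$ and $N$ options.

**Assumption 1** Rewards are independent, and those of option $i$ have law $\mathcal N(\mu_i,\sigma_i^2)$ with $\sigma_i>0$ known. The optimal option $i^*$ is unique. Each agent starts with one private reward from each option.

Write $\Delta_i=\mu_{i^*}-\mu_i$ and $\delta_i=\Delta_i/\sigma_i$. By time $t$, agent $k$ has drawn $n_i^k(t)$ rewards from option $i$ and has drawn or received $N_i^k(t)$. The average of the latter together with the initial reward is $\widehat\mu_i^k(t)$.

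**Definition 1 (Sampling Rule)** As in Madhushani and Leonard (2020), fix $\xi>1$ and put $a=\xi+1$. In round $t+1$, agent $k$ samples an option maximizing
$$Q_i^k(t)=\widehat\mu_i^k(t)+C_i^k(t),\qquad C_i^k(t)=\sigma_i\sqrt{\frac{2a\log t}{N_i^k(t)+1}},$$
where $\log0$ is read as $0$.

**Definition 2 (Communication Rule)** At the end of a round, an agent may broadcast to its neighbors any rewards that it has drawn and not yet broadcast, labeled by option. Each reward counts as one message. The decision may use everything the agent has observed. A rule is *immediate* if agents only ever send their current reward. It is *blind* if, in addition, they decide before seeing that reward.

Full communication is blind, and so is explore-based communication, which shares a reward exactly when the sampled option does not maximize $\widehat\mu_i^k$. Charging a batch by its size follows Madhushani and Leonard (2021).

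Let $n_i(T)=\sum_kn_i^k(T)$, and let $L_i(T)$ count the messages about option $i$. The group regret is $R(T)=\sum_i\Delta_in_i(T)$ and the communication cost is $L(T)=\sum_iL_i(T)$. A rule is *consistent* if $\mathbb ER(T)=o(T^\epsilon)$ for all $\epsilon>0$ and all instances. A *rate pair* $(r,\ell)$ of a suboptimal option $i$ is a finite limit point of
$$\big(\mathbb En_i(T),\ \mathbb EL_i(T)\big)/\log T .$$

### 2.2 Our Algorithms

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The lowest fraction $p$ of a standard normal population has mean $-h(p)$, where $h(p)=\phi(\Phi^{-1}(p))/p$ and $h(1)=0$. If only this fraction is shared, the gap appears to be $\delta+h(p)$. This motivates
$$c(\delta)=\frac{2a}{\delta^2},\qquad \ell(\delta,p)=\frac{2a}{(\delta+h(p))^2},\qquad r(\delta,p)=\max\Big\{\frac{\ell(\delta,p)}{p},\frac2{\delta^2}\Big\},$$
$$\mathcal R(\delta)=\{(r,\ell):\ r\ge r(\delta,p),\ \ell\ge\ell(\delta,p)\text{ for some }p\in(0,1]\}.$$
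Let $p^0(\delta)$ be the unique $p\in(0,1)$ with $\ell(\delta,p)/p=c(\delta)$ (Lemma 2).

Both of our rules first form estimates $\tilde\mu_i$. We write $b$ for the option maximizing $\tilde\mu_i$, and for $i\ne b$ we put $\tilde\Delta_i=\tilde\mu_b-\tilde\mu_i$ and $\tilde\delta_i=\tilde\Delta_i/\sigma_i$.

The first rule spreads sampling over the whole group. An agent's own rewards dilute the selected ones, so an agent that starts sampling alone may continue for too long. We therefore start all agents together with a few high rewards and stop them together with low rewards.

**Definition 3 (Group Rule)** Fix $p_1,\dots,p_N\in(0,1)$. Put $\gamma=K^{-1/5}$, $\theta=\gamma-\gamma^2/2$ and $s_j=K^{11/2}(1+\gamma)^j$. Let $t_0$ be the first odd integer above $e^{K^5}$, and for $j\ge1$ let $t_j$ be the first odd integer above $e^{s_j}$.

1. *Calibration.* Until $t_0$, agent 1 broadcasts its first $K^4$ draws from each option as it makes them. Their means are the $\tilde\mu_i$. If this is unfinished at $t_0$, or if some $\tilde\delta_i<1/K$, all communication ends.

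2. *Stocks.* An agent's *stock* of an option consists of its draws after the first $K^4$. For $i\ne b$, a stock reward $X$ is *low* if $X\le\tilde\mu_i+\sigma_i\Phi^{-1}(p_i)$. It is *high* if it is not low and exceeds $\tilde\mu_b$. Let $v_i$ be the mean of $(X-\tilde\mu_b)/\sigma_i$ given that $X$ is high, computed for $X\sim\mathcal N(\tilde\mu_i,\sigma_i^2)$. Put
$$w_i(x)=\frac{\tilde\delta_i+h(p_i)-v_ix}{\sqrt{1+x}},\qquad \beta_i=\frac{2a}{w_i(\theta)^2},$$
$$\tilde r_i=(1+8\gamma)\max\{\beta_i/p_i,\ 2/\tilde\delta_i^2\},\qquad y_{ij}=\lceil\tilde r_is_j/K\rceil .$$
To reach *low level $j$*, each agent sends whichever of its first $\lceil\beta_is_j/K\rceil$ low rewards are unsent. *High level $j$* is defined likewise with its first $\lceil\gamma\beta_is_j/K\rceil$ high rewards.

3. *Epochs.* At $t_0$, every $i\ne b$ is brought to low level 1 and high level 0. Epoch $j\ge1$ begins at $t_j$ and treats the options $i\ne b$ in turn. The agents go to high level $j$, wait $y_{i,j+1}-y_{ij}$ rounds (rounded up to an even number), and go to low level $j+1$. The *plan* is that after $t_0$ all agents sample $i$ during the waits for $i$, and $b$ otherwise.

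4. *Tests.* At the end of epoch $j$, each agent checks that its first $y_{i,j+1}$ stock rewards of each $i\ne b$ have mean at most $\tilde\mu_i+\gamma\tilde\Delta_i$. It also checks that its first $\lceil s_j^2\rceil$ stock rewards of $b$ have mean at least $\tilde\mu_b-\gamma\min_i\tilde\Delta_i$.

5. *Alarm.* An agent that departs from the plan, lacks a required reward or fails a test broadcasts its reward of the next even round. Scheduled messages use odd rounds, so this is recognized as an alarm. One round later, all agents send all their unsent rewards of options other than $b$, and communication ends.

The second rule is immediate and has one sender, which lowers its sharing threshold gradually.

**Definition 4 (Leader Rule)** Fix $\epsilon,\Lambda,s_0>0$. Only agent 1 sends messages. It broadcasts every reward until $t_0=\lceil e^{s_0}\rceil$, and then sets $\tilde\mu_i=\widehat\mu_i^1(t_0)$. At a later time $t$, with $s=\log t$, put
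$$\pi_i(s)=\min\Big\{1,\ \max\big\{(1+\epsilon)p^0(\tilde\delta_i),\ 1-\Lambda^{-1}\log(s/s_0)\big\}\Big\}.$$
Agent 1 broadcasts its current reward $X$ from $i\ne b$ if $X\le\tilde\mu_i+\sigma_i\Phi^{-1}(\pi_i(s))$ and the following *guard* holds.

Let $\nu_j=n_j^1(t)+1$. Let $M$ be the number of broadcast rewards of $i$ and $D$ the sum of $(\tilde\mu_b-X')/\sigma_i$ over these rewards $X'$, with $X$ included in both. The guard requires $|\tilde\mu_j|\le s_0$ for all $j$, $\tilde\delta_i\ge1/s_0$, and at least one of:

- (G1) $M\le s_0^2$ and $D\le s_0^2$.
- (G2) $D\le(1+\epsilon)\tilde\delta_i\sqrt{\nu_iM}$, $\ \widehat\mu_i^1\le\tilde\mu_i+\epsilon\tilde\Delta_i$, $\ \widehat\mu_b^1\ge\tilde\mu_b-\epsilon\tilde\Delta_i$, and $\nu_b\ge\nu_i^2$.

## 3 Results

Throughout, $i$ is a suboptimal option, $\delta=\delta_i$ and $c=c(\delta)$.

**Blind Rules** We first identify the benchmark.

**Lemma 1** *Under a blind rule, every rate pair satisfies $r\ge c$ and $r+(K-1)\ell\ge Kc$. Without communication, $r=Kc$. On the complete graph, full communication has $r=c$ and explore-based communication has $(r,\ell)=(c,c)$.*

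So no blind rule matches the regret constant of explore-based communication at a lower message rate. The proof is in Appendix A.

**Lower Bound** Looking at rewards helps only up to the following limit.

**Theorem 1** *On any graph, consider a consistent rule and an instance with $\mathbb EL(T)=o(T)$. Every rate pair satisfies*
$$(r,\ \ell+r/K)\in\mathcal R(\delta),\tag{1}$$
$$\delta\sqrt{\ell+r/K}+\sqrt{2\ell\log(er/\ell)}\ \ge\ \sqrt{2a}.\tag{2}$$

The second term of (2) is read as zero when $\ell=0$. In particular, $r<Kc$ forces $\ell>0$. The proof is in Appendix B.

**Matching Upper Bounds** Let $G$ be complete. Neither rule is given the means.

**Theorem 2** *For $K$ larger than a constant depending only on $N$, $\xi$ and the $p_i$, the group rule has $\mathbb ER(T)=O(\log T)$ and $\mathbb EL_{i^*}(T)=O(1)$ on every instance. For each fixed instance, as $K\to\infty$, its rate pairs satisfy*
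$$r\le r(\delta,p_i)+O(K^{-1/5}),\qquad \ell\le\ell(\delta,p_i)+O(K^{-1/5}).$$

Together with (1), this shows that $\mathcal R(\delta)$ is exactly the limiting achievable region.

**Theorem 3** *Fix $K\ge2$. For $\epsilon$ below a constant depending only on $\xi$, the leader rule has $\mathbb ER(T)=O(\log T)$ and $\mathbb EL_{i^*}(T)=O(1)$ on every instance. Given an instance and $\eta>0$, taking $\epsilon$ small, then $\Lambda$ large, then $s_0$ large gives*
$$r\le c+\eta,\qquad \ell\le\ell(\delta,p^0(\delta))+\eta .$$

These theorems are proved in Appendices C and D. The next statement is derived in Appendix B.

**Corollary 1** *Let $\ell^*(\delta)=a/(2\log(1/\delta))$.*

*(i) Fix $K\ge2$ and let $\delta\to0$. Among consistent rules on the complete graph with $\mathbb EL(T)=o(T)$ and $r\le c+1$, the infimum of $\ell$ lies between $((1-K^{-1/2})^2-o(1))\ell^*(\delta)$ and $(1+o(1))\ell^*(\delta)$. The same holds among immediate rules.*

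*(ii) The region $\mathcal R(\delta)$ contains a point with the Lai–Robbins rate $r=2/\delta^2$ if and only if*
$$\delta\le\max_{0<p<1}\frac{\sqrt p\,h(p)}{\sqrt a-\sqrt p}.$$
*As $\delta\to0$, the least message rate of such a point is $(1+o(1))\ell^*(\delta)$.*

**Numerical Values** Madhushani and Leonard (2020) simulate $\xi=1.01$ and $\delta=1$. For this $\xi$, the threshold in (ii) is about $0.79$. The table evaluates our formulas for $(r,\ell)$.

| Gap | Explore-based | Group rule, $K\to\infty$ |
|---|---|---|
| $\delta=1$ | $(4.02,\ 4.02)$ | $(2.49,\ 1.24)$ with $p=0.5$ |
| $\delta=0.1$ | $(402,\ 402)$ | $(200,\ 0.38)$ with $p=0.002$ |

## 4 Discussion and Conclusion

For these agents, logarithmic communication is unavoidable, but full communication is not the best achievable regret. Selecting rewards improves both constants, and the optimal message rate tends to zero as the gap shrinks.

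Our results concern leading constants as $T\to\infty$. The constructions have very long start-up periods and are not tuned for practical horizons. Theorem 2 uses stored rewards and large groups. The exact region for fixed $K$, and for immediate rules with $r<c$, remains open.

## Appendix A: Blind Rules

Each agent reads its rewards of each option from its own i.i.d. sequence. Any list of rewards of one option whose members are chosen before they are drawn is also i.i.d., when ordered by time and then by agent. We call such a list *predictable*.

For a standard Gaussian random walk $W_y$, $x\ge0$ and $g>0$, a union bound gives
$$\mathbb P\big(\exists y\ge1:\ -W_y\ge x\sqrt y+gy\big)\le\sum_ye^{-(x+g\sqrt y)^2/2}\le C_ge^{-x^2/2}.\tag{3}$$

**Proof of Lemma 1** Under a blind rule each agent's observations are predictable, so
$$\mathbb P\big(|\widehat\mu_j^k(t)-\mu_j|>C_j^k(t)\big)\le2(Kt+1)t^{-a}.\tag{4}$$
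Since $a>2$, the number $F$ of rounds with such a deviation has finite mean. In any other round, sampling $i$ requires $2C_i^k\ge\Delta_i$. Hence
$$n_i^k(T)\le4c\log T+F+1.\tag{5}$$
Thus, almost surely, $Q_{i^*}^k\to\mu_{i^*}$. Also $N_i^k\to\infty$, since otherwise $Q_i^k\to\infty$ and $i^*$ would stop being sampled. So all estimates converge.

Comparing the two indices now gives $N_i^k(t)\le(c+o(1))\log t$ whenever $k$ samples $i$. Since $k$ samples $i^*$ at some time in $[T/2,T]$, it also gives $N_i^k(T)\ge(c-o(1))\log T$.

The two inequalities follow from Fatou's lemma, $N_i^k\le n_i$ and $\sum_kN_i^k\le n_i+(K-1)L_i$. Without communication, $N_i^k=n_i^k$. Under explore-based communication the greedy option is eventually $i^*$, so only finitely many rewards of $i$ are withheld. On the complete graph, both it and full communication therefore have $N_i^k=n_i+O(1)$ and $L_i=n_i+O(1)$. This gives the stated limits almost surely, and (5) gives them in mean. ∎

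## Appendix B: Lower Bound

Let $\mathcal R_0$ be defined like $\mathcal R(\delta)$, with $\ell(\delta,p)/p$ in place of $r(\delta,p)$. Then $\mathcal R(\delta)=\mathcal R_0\cap\{r\ge2/\delta^2\}$.

**Lemma 2** *As $p$ increases, $\ell(\delta,p)/p$ strictly decreases from $\infty$ to a minimum below $c$, and then strictly increases to $c$. The set $\mathcal R_0$ is closed and convex, and $p^0$ is well defined and continuous.*

**Proof of Lemma 2** The function $z(w)=-\Phi^{-1}(e^{-w})$ is increasing and concave, because $\Phi$ is log-concave. The same holds for $h(e^{-w})=\mathbb Ez(w+E)$, where $E$ is standard exponential. Its inverse $\psi$ is therefore increasing and convex.

Parametrize the curve by $\ell\in(0,c]$, which increases with $p$, and put $u=\sqrt{2a/\ell}$. Then $\ell/p=f(\ell):=\ell e^{\psi(u-\delta)}$, and
$$f'(\ell)=e^{\psi(u-\delta)}\big(1-\tfrac12u\psi'(u-\delta)\big).$$
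The first factor is positive and decreasing in $\ell$, and the second is strictly increasing. So $f'$ changes sign at most once, and it increases while it is negative.

As $p\to0$, $ph(p)^2\to0$, so $f\to\infty$. As $p\to1$, $h(p)/(1-p)\to\infty$, so $f<c$ just below $p=1$. This proves the first claim. It also shows that $\mathcal R_0$ is the closed set on which $r$ is at least the convex function $\ell\mapsto\min_{\ell'\le\min(\ell,c)}f(\ell')$. Finally, $p^0$ is the inverse of the continuous bijection $p\mapsto\sqrt p\,h(p)/(1-\sqrt p)$. ∎

**Lemma 3** *For i.i.d. standard normal $Z_1,Z_2,\dots$, almost surely there is a sequence $\epsilon_n\to0$ such that every nonempty $S\subseteq\{1,\dots,n\}$ satisfies*
$$\frac{|\sum_{j\in S}Z_j|}{\sqrt{|S|}}\le\sqrt{|S|}\,h(|S|/n)+\epsilon_n\sqrt n .$$

**Proof of Lemma 3** Let $p=|S|/n$. The extreme sums come from the top or bottom order statistics. The empirical quantile function converges in $L^1$, so these sums are $\pm n(ph(p)+o(1))$, uniformly in $p$. This proves the claim for $p\ge p_0$, for any fixed $p_0>0$. For $p<p_0$, Cauchy–Schwarz gives
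$$\frac{(\sum_SZ_j)^2}{n|S|}\le z^2p_0+\frac1n\sum_{j\le n}Z_j^2\,\mathbb I_{\{|Z_j|>z\}}.$$
The limit of the right side is arbitrarily small if $z$ is large and then $p_0$ is small. ∎

**Proof of Theorem 1** Lai and Robbins (1985) show that a consistent policy for Gaussian rewards samples $i$ at least $(2/\delta^2-o(1))\log T$ times in expectation. One learner can simulate the group in $K(T+N)$ steps, so $r\ge2/\delta^2$.

Take $T\to\infty$ along a sequence defining $(r,\ell)$. All asymptotic symbols in this proof are in probability, so $n_i(T)=O(\log T)$. Let $k$ minimize $n_i^k(T)$. Then
$$N_i^k(T)\le L_i(T)+n_i(T)/K.\tag{6}$$

By consistency, with probability tending to one there is a time $t\in[T/2,T]$ at which $k$ chooses $i^*$ and has already drawn it $T/4$ times. It has received only $o(T)$ rewards of $i^*$, and by Cauchy–Schwarz their centered sum is $o(T)$. Hence $Q_i^k(t)\le Q_{i^*}^k(t)=\mu_{i^*}+o(1)$.

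Standardize the group's rewards of $i$ up to time $t$, initial ones included, as $Z_1,\dots,Z_n$. This list is predictable. Let $S$ index the rewards known to $k$. The index inequality becomes
$$\delta\sqrt{|S|}-\frac{\sum_SZ_j}{\sqrt{|S|}}\ge(1-o(1))\sqrt{2a\log T}.\tag{7}$$

With $p=|S|/n$, Lemma 3 gives $|S|\ge(1-o(1))\ell(\delta,p)\log T$, and $n=|S|/p$. The set $\mathcal R_0$ is preserved by increasing either coordinate. By (6), the point $(n_i,L_i+n_i/K)/\log T$ is therefore within $o(1)$ of $\mathcal R_0$. By Lemma 2, $\mathcal R_0$ is an intersection of half-planes with nonnegative normals. Applying Fatou's lemma to each half-plane proves (1).

For (2), split $S$ into the agent's own rewards and the received set $S'$. By the law of the iterated logarithm, its own rewards contribute $o(\sqrt{\log T})$ to the fraction in (7). Jensen's inequality gives $e^{\lambda h(p)}\le e^{\lambda^2/2}/p$ for all $\lambda$, so $h(p)^2\le2\log(1/p)$. By Lemma 3, the received rewards contribute at most
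$$\sqrt{2|S'|\log(en/|S'|)}+o(\sqrt{\log T}).$$
The square root increases in both $|S'|$ and $n$, and $|S'|\le L_i(T)$.

Write $\Psi(r,\ell)$ for the left side of (2). We have shown that $\Psi(n_i/\log T,L_i/\log T)\ge\sqrt{2a}-o(1)$. Since $\Psi$ is nonnegative, continuous and concave on $0\le\ell\le r$, Fatou's lemma and Jensen's inequality give (2). ∎

**Proof of Corollary 1** For fixed $A>0$, the smaller root of $p(\delta+h(p))^2=A\delta^2$ satisfies $\log(1/p)\sim2\log(1/\delta)$ as $\delta\to0$. Since $h(p)^2\sim2\log(1/p)$, it has $\ell(\delta,p)\sim\ell^*(\delta)$. The case $A=1$ and Theorem 3 give the upper bound in (i). The case $A=a$ gives the asymptotics in (ii), and the threshold in (ii) restates $\ell(\delta,p)/p\le2/\delta^2$.

For the lower bound in (i), we may assume $\ell\le\ell^*(\delta)$. The first term of (2) is then at most $\sqrt{2a/K}+o(1)$, and the square of the second is at most $4\ell\log(1/\delta)+o(1)$. ∎

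## Appendix C: The Group Rule

**Proof of Theorem 2** We have $0<v_i\le|\Phi^{-1}(p_i)|+1$ and $h(p_i)>0$. For large $K$, whatever the accepted estimates, it follows that
$$\beta_i=(1+O(\gamma))\,\ell(\tilde\delta_i,p_i),\qquad \tilde r_i=O(K^2),\qquad w_i'\le-h(p_i)/3\ \text{ on }[0,\gamma].\tag{8}$$
In particular, epoch $j$ and any resulting alarm finish before $2t_j<t_{j+1}$. The estimates are functions of the first $K^4$ entries of agent 1's reward sequences, so the stock sequences are independent of them.

Let $\tau$ be the round of the first alarm. Set $\tau=t_0$ if calibration is abandoned, and $\tau=\infty$ if neither occurs.

*Step 1: An alarm removes the selection bias.* After round $\tau+1$, an agent's data on an option is one of two predictable lists:

- its own rewards together with the calibration and alarm messages;
- its own rewards together with all draws of the other agents up to round $\tau+1$.

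Apply (4) to both lists. As in (5), each agent afterwards samples $i$ at most $4c\log T+F+1$ times, where $\mathbb EF<\infty$.

*Step 2: A wrong $b$ is detected quickly enough.* Condition on estimates with $b\ne i^*$ and all $\tilde\delta_i\ge1/K$.

If $\mu_b\le\tilde\mu_b-2\gamma\min_i\tilde\Delta_i$, the test of $b$ in epoch $j$ passes with probability at most $e^{-c's_j^2}$. Here $c'>0$ does not depend on the estimates.

Otherwise, $\mu_{i^*}>\mu_b$ exceeds the test threshold for $i^*$ by at least $(1-3\gamma)\tilde\Delta_{i^*}$. The $K$ stocks are independent, so for large $K$ all agents pass with probability at most
$$\exp\big(-\tfrac12\tilde r_{i^*}s_{j+1}(1-3\gamma)^2\tilde\delta_{i^*}^2\big)\le e^{-(1+8\gamma)(1-3\gamma)^2s_{j+1}}\le e^{-(1+\gamma)s_{j+1}}.$$
Therefore
$$\mathbb E[\tau;\,b\ne i^*]\le2t_1+\sum_{j\ge1}2t_{j+1}\big(e^{-c's_j^2}+e^{-(1+\gamma)s_{j+1}}\big)<\infty.\tag{9}$$

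*Step 3: For a fixed instance, $\mathbb P(\tau<\infty)=O(K^{-9})$.* Constants in this step do not depend on $K$.

In an i.i.d. sub-Gaussian sequence, all running means of length at least $K^3$ are within $1/K$ of their expectation, except with probability $e^{-\Omega(K)}$. Apply this to the reward sequences, the stocks, and the observation lists generated by calibration alone. Then $|\tilde\mu_i-\mu_i|\le1/K$ and $b=i^*$. Conditionally on such estimates, apply it also to the low and high subsequences and their indicators. We assume all these $O(K)$ events.

We first show that at $t_0$ each agent has $\Theta(K^5)$ rewards of each $i\ne i^*$. For a large constant $C$, having $CK^5$ rewards makes $Q_i^k\le\mu_{i^*}-\Delta_i/2$ until $t_0$. Another draw then requires $Q_{i^*}^k\le\mu_{i^*}-\Delta_i/2$ at a time $t\ge K^5$. By (3), this happens to some agent with probability $O(K^{1-5a})=O(K^{-9})$.

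Outside that event, each agent chooses $i^*$ at some time in $[t_0/2,t_0]$, and at that time $Q_i^k\le\mu_{i^*}+o(1)$. Except with probability $e^{-\Omega(K)}$, every running mean of $y\le K^5$ observations is within $\sigma_iK/\sqrt y$ of $\mu_i$. Since $\log t_0\sim K^5$, this forces $N_i^k=\Omega(K^5)$. So calibration succeeds, and each stock exceeds $y_{i1}=O(K^{9/2})$.

Now suppose the plan has been followed up to time $t\ge t_0$. Low level $j$ is requested only when stocks have size at least $y_{ij}$. A fraction $p_i+O(1/K)$ of these rewards is low, which suffices because of the factor $1+8\gamma$. A fraction bounded away from zero is high, and only a fraction $O(\gamma)$ is needed. The tests pass because $\gamma\gg1/K$.

It remains to check the next choice. We have $Q_b^k(t)=\tilde\mu_b+O(1/K)$. Let $i\ne b$ be at low level $j$, so that $\log t\le s_j+1$. Up to rounding, the ratio of high to low messages is $x=\gamma$ during the wait for $i$, and $x=\gamma/(1+\gamma)$ otherwise.

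An agent's own and calibration rewards number $O(K^5+s_j/K)=O(s_j/\sqrt K)$, and their sum has at most that order. Up to errors $O(s_j/\sqrt K)$, the agent therefore has $(1+x)\beta_is_j$ observations, and the sum of $(\tilde\mu_b-X)/\sigma_i$ over them is $(\tilde\delta_i+h(p_i)-v_ix)\beta_is_j$. Hence
$$\frac{Q_i^k(t)-\tilde\mu_b}{\sigma_i}=\frac{w_i(\theta)\sqrt{(\log t)/s_j}-w_i(x)}{\sqrt{1+x}}+O(K^{-1/2}).$$
The two values of $x$ lie on opposite sides of $\theta$, at distance at least $\gamma^2/3$, and $\gamma^2\gg K^{-1/2}$. During the wait we also have $\log t\ge s_j$. By (8), $Q_i^k>Q_b^k$ during the wait for $i$, and $Q_i^k<Q_b^k$ otherwise. By induction, the plan is followed forever.

*Step 4: Expected costs.* By (9), the rounds up to $\tau+1$ contribute $O(1)$ in expectation on the event $b\ne i^*$.

On the event $b=i^*$, all but four of the rounds between $t_0$ and $\tau+1$ follow the plan. So by round $\min(T,\tau+1)$, option $i$ is sampled at most $(1+\gamma)\tilde r_i\log T+O(\log\log T)$ times. This also bounds the number of messages about $i$. Without an alarm, that number is at most $(1+\gamma)^2\beta_i\log T+O(1)$. At most $K^4+K$ messages concern $b$. With Step 1 and (8), this proves the claims for fixed $K$.

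Now let $K\to\infty$. Accurate estimates give $\tilde r_i=r(\delta,p_i)+O(\gamma)$ and $\beta_i=\ell(\delta,p_i)+O(\gamma)$. Inaccurate estimates add $O(K^2)e^{-\Omega(K)}$ to the rates. By Steps 1 and 3, the event $\tau<\infty$ adds $O(K\cdot K^{-9})$. ∎

## Appendix D: The Leader Rule

**Proof of Theorem 3** Agent 1 receives nothing. By Appendix A, $\nu_i(t)/\log t\to c$ almost surely and in mean. We call the other agents followers.

*Step 1: The optimal option is not suppressed for long.* Choose $\lambda\in(1/a,1/2)$ and put $\kappa=\lambda/(1-\lambda)<1$. Take $\epsilon<1/6$ small enough that $\kappa'=\kappa\big(\frac{1+\epsilon}{1-3\epsilon}\big)^2<1$.

In this step, $M,D,\sigma,\tilde\delta,\tilde\Delta$ refer to option $i^*$. Let $Y$ be the supremum over $t\ge t_0$ of the positive part of $\sum(\mu_{i^*}-X)/(\sigma\sqrt M)$, summed over the broadcast rewards of $i^*$ and read as zero if $M=0$. We claim that
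$$\mathbb Ee^{\kappa Y^2/2}<\infty.\tag{10}$$

At $t_0$, the normalized sum is bounded by a maximum of $t_0$ standard normal variables. Later messages about $i^*$ require $b\ne i^*$. After a message allowed by (G1), the normalized sum is bounded by a constant. After one allowed by (G2), it is at most $\sqrt{\nu_{i^*}}\,((1+\epsilon)\tilde\delta+q_+)$, where $q=(\mu_{i^*}-\tilde\mu_b)/\sigma$. There are two cases.

- Suppose $q\ge-2\epsilon\tilde\delta$. Let $d_\nu$ be the value of $(\mu_{i^*}-\widehat\mu_{i^*}^1)/\sigma$ after $\nu$ observations. At $\nu=\nu_{i^*}$, (G2) gives $d_\nu\ge q+(1-\epsilon)\tilde\delta\ge1/(2s_0)$. The normalized sum is then at most $\frac{1+\epsilon}{1-3\epsilon}\sqrt\nu\,d_\nu$. Since $\sqrt\nu\,d_\nu$ is standard normal for each fixed $\nu$, the sum $\sum_\nu e^{\kappa'\nu d_\nu^2/2}\,\mathbb I_{\{d_\nu\ge1/(2s_0)\}}$ has finite mean.

- Suppose $q<-2\epsilon\tilde\delta$. Then $\mu_b<\tilde\mu_b-2\epsilon\tilde\Delta$, so (G2) gives $\widehat\mu_b^1-\mu_b>\epsilon\sigma/s_0$. For the mean of $\nu$ observations, this has probability $e^{-\Omega(\nu)}$. The squared positive part of the normalized sum is $O(\nu_{i^*})=O(\sqrt{\nu_b})$, and $\sum_\nu e^{O(\sqrt\nu)-\Omega(\nu)}<\infty$.

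This proves (10). The same tail bounds show that $\mathbb EL_{i^*}(\infty)<\infty$.

Let $\Delta=\min_{j\ne i^*}\Delta_j$ and $x=\sqrt{2a\log t}$. Suppose a follower has $y$ rewards of its own from $i^*$, with standardized sum $W_y$. If $x\ge Y$, then $Q_{i^*}^k(t)<\mu_{i^*}-\Delta/2$ implies
$$-W_y>(x-Y)\sqrt y+y\Delta/(2\sigma).$$
The follower's reward sequence is independent of $Y$. By (3) and the inequality $(x-Y)_+^2\ge\lambda x^2-\kappa Y^2$,
$$\mathbb P\big(Q_{i^*}^k(t)<\mu_{i^*}-\Delta/2\big)\le Ct^{-\lambda a}\,\mathbb Ee^{\kappa Y^2/2}\qquad(t\ge t_0).$$
This is summable in $t$.

*Step 2: A bound on every run.* Let $i\ne i^*$, and let $H(T)$ be the sum of the absolute standardized rewards of $i$ drawn by agent 1. By the strong law and Wald's identity, $H(T)/\log T$ converges in mean to $c\sqrt{2/\pi}$.

A follower with $y$ rewards of its own from $i$, with standardized sum $W_y$, satisfies
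$$(Q_i^k-\mu_i)/\sigma_i\le(H(T)+|W_y|)/y+\sqrt{2a(\log T)/y}$$
up to time $T$. The number of $y$ with $|W_y|>\delta y/6$ has finite mean. Combining this with Step 1,
$$n_i^k(T)\le C\,(H(T)+\log T)+F',\qquad\mathbb EF'<\infty,\tag{11}$$
where $C$ does not depend on $\epsilon,\Lambda,s_0$. This proves logarithmic regret.

*Step 3: With high probability, followers stop sampling $i$.* Take $\epsilon$ small enough that $p=(1+\epsilon)p^0(\delta)<1$. Let $\pi$ be the schedule computed with $\delta$ in place of $\tilde\delta_i$, extended by $\pi=1$ on $[0,s_0]$. Define
$$V(q)=cq\,\big(1,\ \delta+h(q)\big),\qquad \overline V(s)=\frac1s\int_0^sV(\pi(u))\,du .$$

Ignore the guard for now, and let $s_0\to\infty$. With probability tending to one, uniformly in $s\ge s_0$, the leader's estimates have error $o(1)$, $\nu_i=(c+o(1))s$, and
$$(M,D)/s=\overline V(s)+o(1).\tag{12}$$
Indeed, each draw adds $V(\pi(s))/c+o(1)$ in conditional mean, with bounded conditional variance. Doob's inequality on dyadic blocks bounds the fluctuations.

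On this event the guard never blocks a message. Condition (G1) holds for $s\le s_0^{3/2}$. For larger $s$, (G2) holds because
$$D/\sqrt{\nu_iM}=\sqrt p\,(\delta+h(p))+o(1)\le\sqrt{1+\epsilon}\,\delta+o(1).$$

Let $U=\{(x,z):x>0,\ z>\sqrt{2ax}\}$. Form the pair consisting of a follower's number of observations of $i$ and their sum of $(\mu_{i^*}-X)/\sigma_i$. Then $Q_i^k<\mu_{i^*}$ exactly when this pair, divided by $s$, lies in $U$. By Lemma 2, $V(q)\in U$ for $p\le q<1$.

The tangent to the boundary of $U$ at $V(1)$ is $z=\delta(x+c)/2$, and points strictly above it lie in $U$. Since $h(q)/(1-q)\to\infty$, we can choose $p_1\in(p,1)$ such that $V(q)$ lies on or above this tangent for all $q\ge p_1$. So $\overline V(s)$ lies on or above the tangent while $\pi(s)\ge p_1$, which can happen only for $s\le e^\Lambda s_0$.

Moreover, $|\pi(us)-\pi(s)|\le\Lambda^{-1}\log(1/u)$ for $0<u\le1$. Hence $\overline V(s)-V(\pi(s))\to0$ uniformly as $\Lambda\to\infty$. For large $\Lambda$, the points $\overline V(s)$ with $\pi(s)\le p_1$ therefore stay in a compact subset of $U$.

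Adding a positive multiple of $(1,\delta)$ moves a point upward relative to the tangent. Combining the two ranges, for a small fixed $\omega>0$ the points
$$\overline V(s)+(\omega s_0/s)(1,\delta),\qquad s\ge s_0,\tag{13}$$
lie in a compact subset of $U$ that does not depend on $s_0$.

Until $t_0$ the rule is blind, and followers see every draw of the leader. By Appendix A, a follower samples $i$ only when $n_i^k+\nu_i\le(c+o(1))\log t$. Thus $n_i^k(t_0)=o(s_0)$ in probability.

Suppose the follower later has exactly $\lceil\omega s_0\rceil$ draws of $i$. By (12) and the law of large numbers, its normalized pair is (13) up to $o(1)$, so $Q_i^k<\mu_{i^*}$. When $b=i^*$, its data on $i^*$ is the predictable list of its own rewards and the leader's draws up to $t_0$. By (4), with probability tending to one, $Q_{i^*}^k\ge\mu_{i^*}$ for all $t\ge t_0$. The follower then never samples $i$ again.

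*Step 4: Expected costs.* On an event of probability $1-o(1)$ as $s_0\to\infty$, the followers' counts are bounded and $\limsup_TL_i(T)/\log T\le pc+o(1)$. By (11) and $L_i\le\nu_i$, the complementary event adds $o(1)$ to both rates. Finally, $pc=(1+\epsilon)\,\ell(\delta,p^0(\delta))$. ∎
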